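# Tests of max-stability for multivariate copulas: validity without smoothness, consistency and the exact separation rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Kojadinovic, Segers and Yan (2011) test extreme-value dependence by checking max-stability of the empirical copula at finitely many exponents. They justify a multiplier calibration for copulas with continuous partial derivatives. We remove this assumption for both of their Cramér–von Mises statistics, after modifying the replicates of the second one. The first test is then shown to be consistent against all non extreme-value copulas if and only if two exponents have incommensurable logarithms. For almost every choice of two or more exponents, its uniform $L^2$ separation rate in dimension $d$ is exactly $n^{-1/(d+4)}$. This follows from a sharp inequality bounding the distance from an arbitrary copula to the extreme-value class by its departure from max-stability.

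## 1. Introduction

Consider a random sample of size $n$ from a distribution on $\mathbb R^d$, $d\ge2$, with continuous margins and copula $C$. For $s>0$ and $f:[0,1]^d\to[0,1]$, put
$$
P_sf(u)=\{f(u^{1/s})\}^s ,
$$
where powers act componentwise. The class $\mathcal{EV}$ of extreme-value copulas consists of the copulas satisfying $P_sC=C$ for all $s>0$. We are concerned with testing $H_0:C\in\mathcal{EV}$.

The bivariate tests of Ghoudi et al. (1998) and Ben Ghorbal et al. (2009) use Kendall's distribution, which does not characterize $H_0$ (Du and Nešlehová, 2013). Kojadinovic and Yan (2010), Bücher et al. (2011) and Berghaus et al. (2013) use estimators of the Pickands function, under differentiability assumptions. In particular, the test of Bücher et al. (2011) is consistent against positively quadrant dependent alternatives satisfying such assumptions.

Kojadinovic, Segers and Yan (2011), henceforth KSY, compare the empirical copula $C_n$ with $P_rC_n$ for a few exponents $r$. Their statistic $S_n$ integrates the squared difference with respect to Lebesgue measure, and their statistic $T_n$ integrates it with respect to $C_n$. Their main result, Proposition 3, states that each statistic and its multiplier replicates converge to independent copies of one limit. It assumes that each partial derivative $C^{[j]}$ is continuous on $\{u:0<u_j<1\}$, which excludes the Marshall–Olkin copulas, among others. Consistency is argued only for the chosen exponents. The survey of Bücher and Kojadinovic (2015, Section 3.2) regards the recommended test, based on $T_n$ with $r=3,4,5$, as inconsistent for that reason.

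This paper strengthens the theory in three ways.

1. The smoothness assumption is removed. The asymptotic level is exact at every extreme-value copula other than the comonotone one, and locally uniformly so for $S_n$.
2. Finitely many exponents suffice for consistency. With $r=3,4,5$, the statistic $S_n$ detects every alternative and $T_n$ detects every absolutely continuous one.
3. The uniform separation rate of the test based on $S_n$ is determined. Under a Diophantine condition, satisfied by almost all exponents, it is $n^{-1/(d+4)}$.

The third result is the main one. It rests on the stability inequality of Proposition 5, for which we know of no precedent.

Section 2 sets up the empirical copula process. The tests and their level are treated in Section 3 and their power in Section 4. Section 5 discusses what remains open. All proofs are in the appendices.

Throughout, $\leadsto$ denotes weak convergence, $\|\cdot\|$ the norm of $L^2([0,1]^d)$ and $\|\cdot\|_\infty$ the supremum norm. For vectors, $|x|=\sum_j|x_j|$, inequalities and $\vee$ are componentwise, and $e_j$ is the $j$th unit vector. The margins of a function $a$ on $[0,1]^d$ are $a_j(t)=a(1,\dots,1,t,1,\dots,1)$, and $M(u)=\min_ju_j$. The letter $K$ stands for a positive constant that may change from line to line. It depends on $d$ and on the fixed parameters of the test, but not on $n$ or on the copula.

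## 2. The empirical copula process under weak differentiability

Recall (see, e.g., Gudendorf and Segers, 2012) that $C\in\mathcal{EV}$ if and only if
$$
C(u)=\exp\{-\ell(-\log u)\},\qquad \ell(x)=\mathrm E\max_j x_jW_j, \tag{1}
$$
for a bounded random vector $W\ge0$ with $\mathrm EW_j=1$ for all $j$. The function $\ell$ is convex and homogeneous of degree one.

To obtain uniform statements, we let the sample of size $n$ have a copula $\Gamma_n$ that may depend on $n$. Let $\hat U_1,\dots,\hat U_n$ be the vectors of componentwise ranks divided by $n+1$. Let $C_n$ be their empirical distribution function, and put $\mathbb C_n=\sqrt n(C_n-\Gamma_n)$. The condition of Segers (2012) used by KSY is replaced by the following one.

**Condition ($\mathcal D$).** The $\Gamma_n$ converge uniformly to a copula $C$. There is a Borel set $V\subset(0,1)^d$ of Lebesgue measure one, stable under $u\mapsto u^s$ for all $s>0$, on which $C$ is differentiable. Moreover,
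$$
\sqrt n\{\Gamma_n(u_n+h_n/\sqrt n)-\Gamma_n(u_n)\}\to\sum_jC^{[j]}(u)h_j
$$
whenever $u_n\to u\in V$ and $h_n\to h\in\mathbb R^d$.

Under $H_0$ this condition is no restriction.

**Lemma 1.** *Every uniformly convergent sequence in $\mathcal{EV}$ satisfies Condition ($\mathcal D$), with $V$ the set of points of $(0,1)^d$ at which its limit is differentiable.*

Let $\alpha$ be a $C$-Brownian bridge with continuous paths. The limit of $\mathbb C_n$ is
$$
\mathbb C(u)=\alpha(u)-\sum_jC^{[j]}(u)\alpha_j(u_j),\qquad u\in V .
$$
Bücher, Segers and Volgushev (2014) proved convergence in $L^p$ for a fixed copula whose partial derivatives are continuous almost everywhere. Their theorem already gives the null limit of $S_n$ for fixed $C$. We also need varying copulas, integration with respect to $C_n$, and the replicates of KSY, which differ from theirs.

## 3. The tests and their asymptotic level

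Fix exponents $r_1,\dots,r_p>1$ and an integer $N\ge1$. With $\mathbb D_{r,n}=\sqrt n(P_rC_n-C_n)$, the statistics of KSY are
$$
S_n=\sum_{i=1}^p\|\mathbb D_{r_i,n}\|^2,\qquad T_n=\sum_{i=1}^p\int\mathbb D_{r_i,n}^2\,\mathrm dC_n .
$$
Let the $Z_i^{(k)}$ be i.i.d. with mean 0 and variance 1, independent of the data, and let $\bar Z^{(k)}$ be their average over $i$. For $k=1,\dots,N$, put
$$
\begin{aligned}
\alpha_n^{(k)}(u)&=n^{-1/2}\sum_{i=1}^n(Z_i^{(k)}-\bar Z^{(k)})\mathbf 1(\hat U_i\le u),\\
\mathbb C_n^{(k)}(u)&=\alpha_n^{(k)}(u)-\sum_jC_n^{[j]}(u)\alpha_{nj}^{(k)}(u_j),\\
\mathbb D_{r,n}^{(k)}(u)&=r\{C_n(u^{1/r})\}^{r-1}\mathbb C_n^{(k)}(u^{1/r})-\mathbb C_n^{(k)}(u).
\end{aligned}
$$
Here $C_n^{[j]}(u)$ is the difference quotient of $C_n$ in its $j$th argument over $[u_j-n^{-1/2},u_j+n^{-1/2}]\cap[0,1]$. It lies in $[0,5]$ (KSY, proof of Proposition 2). The replicates $S_n^{(k)}$ and $T_n^{(k)}$ are obtained by substituting $\mathbb D_{r,n}^{(k)}$ for $\mathbb D_{r,n}$.

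Define $L_ra(u)=r\{C(u^{1/r})\}^{r-1}a(u^{1/r})-a(u)$, and
$$
S=\sum_i\|L_{r_i}\mathbb C\|^2,\qquad T=\sum_i\int_V(L_{r_i}\mathbb C)^2\,\mathrm dC .
$$
The departure of a copula from max-stability is measured by
$$
\delta(C)=\max_i\|P_{r_i}C-C\| .
$$

**Proposition 1.** *Assume Condition ($\mathcal D$).*

*(i) If $\sqrt n\,\delta(\Gamma_n)\to0$, then $(S_n,S_n^{(1)},\dots,S_n^{(N)})$ converges weakly to $N+1$ independent copies of $S$.*

*(ii) If $C$ gives mass one to $V$ and $n\int(P_{r_i}\Gamma_n-\Gamma_n)^2\mathrm dC_n\to0$ in probability for each $i$, then $(T_n,T_n^{(1)},\dots,T_n^{(N)})$ converges weakly to $N+1$ independent copies of $T$.*

By Lemma 1, part (i) covers every extreme-value copula and part (ii) every absolutely continuous one.

If $C$ charges the complement of $V$, the limit of $T_n$ involves directional derivatives that are not linear. We estimate them numerically, following the idea of Dümbgen (1993), Hong and Li (2018) and Fang and Santos (2019). For $u\in(0,1)^d$ and $v=u^{1/r}$, let $h_r(a,u)$ be the vector with components
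$$
\frac{v_j}{ru_j}\,a_j(u_j)-a_j(v_j).
$$
For a distribution function $H$ on $\mathbb R^d$ and $t>0$, let
$$
\Phi_{r,t}(H,a)(u)=rH(v)^{r-1}\left[a(v)+\frac{H\{v+t\,h_r(a,u)\}-H(v)}{t}\right]-a(u).
$$
When $C\in\mathcal{EV}$, convexity of $\ell$ ensures that $\Phi_{r,t}(C,a)$ has a pointwise limit $\Phi_{r,0}(C,a)$ as $t\downarrow0$. Choose $\varepsilon_n\downarrow0$ with $\sqrt n\,\varepsilon_n\to\infty$, and set
$$
\tilde T_n^{(k)}=\sum_i\int\Phi_{r_i,\varepsilon_n}(C_n,\alpha_n^{(k)})^2\,\mathrm dC_n,\qquad
\tilde T=\sum_i\int\Phi_{r_i,0}(C,\alpha)^2\,\mathrm dC .
$$

**Proposition 2.** *For every fixed $C\in\mathcal{EV}$, the vector $(T_n,\tilde T_n^{(1)},\dots,\tilde T_n^{(N)})$ converges weakly to $N+1$ independent copies of $\tilde T$.*

Fix a level $\gamma$ such that $\gamma(N+1)\in\{1,\dots,N\}$. Each test rejects $H_0$ when fewer than $\gamma(N+1)$ replicates are at least as large as the statistic.

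**Proposition 3.** *The rejection probability of the test based on $S_n$ tends to $\gamma$, uniformly on every $\|\cdot\|_\infty$-closed subset of $\mathcal{EV}$ not containing $M$. The rejection probability of the test based on $T_n$ and the $\tilde T_n^{(k)}$ tends to $\gamma$ at every $C\in\mathcal{EV}\setminus\{M\}$.*

## 4. Consistency and separation rates

When $p\ge2$, put $\theta=\log r_2/\log r_1$. That invariance under two incommensurable scalings implies invariance under all scalings is a classical observation in the theory of semistable laws. It leads to the following result.

**Proposition 4.** *(i) The test based on $S_n$ is consistent against every $C\notin\mathcal{EV}$ if and only if some ratio $\log r_i/\log r_1$ is irrational.*

*(ii) Let $\theta$ be irrational. With either kind of replicates, the test based on $T_n$ is consistent against every $C\notin\mathcal{EV}$ with full support. If $r_1$ and $r_2$ are integers, it is also consistent against every absolutely continuous $C\notin\mathcal{EV}$.*

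To quantify power, let
$$
\rho(C)=\inf_{D\in\mathcal{EV}}\|C-D\| .
$$
Write $\langle t\rangle$ for the distance from $t$ to the nearest integer, and let $\mu\ge2$.

**Condition ($\mathcal R_\mu$).** We have $p\ge2$ and $\inf_{q\in\mathbb N}q^{\mu-1}\langle q\theta\rangle>0$.

This holds with $\mu=2$ for $\theta=\sqrt2$. By the Borel–Cantelli lemma, it holds with $\mu=3$ for almost every $\theta$. Salikhov (2007) proved that $|q_0+q_1\log2+q_2\log3|\ge H^{-4.125}$ for all integers $q_i$ such that $H=\max_i|q_i|$ is large enough. Hence the condition holds with $\mu=5.125$ when $(r_1,r_2)=(3,4)$. Constants may depend on $\mu$ from now on.

**Proposition 5.** *(i) Under Condition ($\mathcal R_\mu$), every $d$-dimensional copula satisfies*
$$
\rho(C)\le K\{\delta(C)^{2/(d+4)}+\delta(C)^{1/\mu}\}. \tag{2}
$$

*(ii) Whatever the exponents, there are copulas $C_\kappa$, $0<\kappa\le1$, with smooth positive densities on $(0,1)^d$, such that $\rho(C_\kappa)\ge\kappa/K$ and $\delta(C_\kappa)\le K\kappa^{(d+4)/2}$.*

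*(iii) If $p=2$, then for every $q\in\mathbb N$ there is a copula with $\rho(C)\ge1/(Kq)$ and $\delta(C)\le K\langle q\theta\rangle/q$.*

By (ii), the first exponent in (2) can never be improved. By (iii), the second cannot be improved when $p=2$ and $\langle q\theta\rangle\le Kq^{1-\mu}$ for infinitely many $q$.

The difficulty in (2) is that approximate homogeneity of $-\log C(e^{-x})$ is not enough. One must produce a vector $W$ as in (1), with unit means, from information in $L^2$ only.

**Proposition 6.** *(i) Assume Condition ($\mathcal R_\mu$) and let $\nu=\max\{(d+4)/2,\mu\}$. For every $n$ and every copula $C\notin\mathcal{EV}$, the test based on $S_n$ satisfies*
$$
\Pr(H_0\text{ is not rejected})\le\frac{K}{\sqrt n\,\rho(C)^{\nu}} .
$$

*(ii) Whatever the exponents, if $t_n=o(n^{-1/(d+4)})$, there are copulas $\Gamma_n$ with $\rho(\Gamma_n)\ge t_n$ along which the power of that test tends to $\gamma$. The same is true of the test based on $T_n$ and the $T_n^{(k)}$ if $t_n=o(n^{-1/6})$.*

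Suppose that $\mu\le(d+4)/2$. Then the power of the test based on $S_n$ tends to one uniformly over all copulas with $\rho(C)\ge t_n$ as soon as $n^{1/(d+4)}t_n\to\infty$, and this rate cannot be improved. This applies to almost every choice of $p\ge2$ exponents in every dimension, and to the exponents $3,4,5$ when $d\ge7$.

## 5. Discussion

The use of finitely many exponents does not prevent consistency. Under Condition ($\mathcal R_3$), two exponents already give the best rate available from any finite set. The rate is slow because a copula can be max-stable outside a small neighbourhood of $(1,\dots,1)$ and yet be comparatively far from $\mathcal{EV}$. Proposition 6(ii) concerns these particular tests and is not a lower bound for all tests of $H_0$.

The argument for Proposition 4(ii) does not extend to all alternatives. Consider
$$
C(u_1,u_2)=\min(u_1,u_2,u_1^2+u_2^2),
$$
the copula of Fredricks and Nelsen (1997) with diagonal $\min(t,2t^2)$. This diagonal is not a power of $t$, so $C\notin\mathcal{EV}$. The copula has no mass on the open set $O=\{u_1^2+u_2^2<M(u)\}$ and equals $M$ elsewhere. For $r\ge1$, subadditivity of $t\mapsto t^{1/r}$ shows that $u\notin O$ implies $u^{1/r}\notin O$. Hence $\int(P_rC-C)^2\mathrm dC=0$ for every $r\ge1$.

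Two rate questions remain open. For the exponents $3,4,5$ and $d\le6$, we only locate the rate of $S_n$ between $n^{-1/(d+4)}$ and $n^{-4/41}$. For $T_n$ we give only a lower bound. Note also that our results concern the integral $S_n$ itself, not its approximation on a fixed grid.

## Appendix A. Proofs of Lemma 1 and Propositions 1 and 2

**Proof of Lemma 1.** The limit $C$ is max-stable, and the functions $\ell_n$ associated with $\Gamma_n$ converge pointwise to $\ell$. A convex function is differentiable almost everywhere, so $V$ has measure one. It is stable under powers by homogeneity.

If $x_n\to x$ and $\ell$ is differentiable at $x\in(0,\infty)^d$, all subgradients of $\ell_n$ at $x_n$ converge to $\nabla\ell(x)$ (Rockafellar, 1970, Theorem 24.5). If also $x_n'\to x$, the subgradient inequalities at $x_n$ and $x_n'$ give
$$
\ell_n(x_n')-\ell_n(x_n)=\nabla\ell(x)\cdot(x_n'-x_n)+o(|x_n'-x_n|).
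$$
The claim follows from (1). ∎

Let $U_1,\dots,U_n\sim\Gamma_n$ be the probability integral transforms of the data, and let $G_n$ be their empirical distribution function. Put $\alpha_n=\sqrt n(G_n-\Gamma_n)$. Define $\beta_n^{(k)}$ as $\alpha_n^{(k)}$, with $U_i$ in place of $\hat U_i$.

The indicators of lower orthants form a VC class, and their covariances converge uniformly when $\Gamma_n\to C$ uniformly. We apply the central limit theorem under sequences of distributions (van der Vaart and Wellner, 1996, Section 2.8.3) to these indicators and to their products with the multipliers. It gives
$$
(\alpha_n,\beta_n^{(1)},\dots,\beta_n^{(N)})\leadsto(\alpha,\alpha^{(1)},\dots,\alpha^{(N)}) \tag{3}
$$
in the supremum norm, the limits being independent $C$-Brownian bridges.

Let the $j$th component of $\phi_n(u)$ be the order statistic of rank $\min\{\lfloor(n+1)u_j\rfloor,n\}$ among $U_{1j},\dots,U_{nj}$, with value 0 for rank 0. Almost surely,
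$$
C_n=G_n\circ\phi_n,\qquad \alpha_n^{(k)}=\beta_n^{(k)}\circ\phi_n,\qquad |G_{nj}\{\phi_{nj}(u_j)\}-u_j|\le1/n .
$$
Therefore
$$
\sqrt n\{\phi_{nj}(u_j)-u_j\}=-\alpha_{nj}\{\phi_{nj}(u_j)\}+O(n^{-1/2}),\qquad
\mathbb C_n=\alpha_n\circ\phi_n+\sqrt n(\Gamma_n\circ\phi_n-\Gamma_n). \tag{4}
$$
Copulas are 1-Lipschitz, so $\|\mathbb C_n\|_\infty\le(d+1)\|\alpha_n\|_\infty+d/\sqrt n$. The maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorem 2.14.1) then yields, for every copula,
$$
\mathrm E\|\mathbb C_n\|_\infty\le K. \tag{5}
$$

**Proof of Proposition 1.** By the almost sure representation theorem (van der Vaart and Wellner, 1996, Theorem 1.10.4), we may assume that the convergence in (3) is almost sure. Write $f_n\Rightarrow f$ if the $f_n$ are uniformly bounded and $f_n(u_n)\to f(u)$ whenever $u_n\to u\in V$.

By (4) and Condition ($\mathcal D$), $\mathbb C_n\Rightarrow\mathbb C$. For $u_n\to u\in V$ and large $n$, put $u_n^\pm=u_n\pm e_j/\sqrt n$. Then
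$$
C_n^{[j]}(u_n)=\frac{\sqrt n}2\{\Gamma_n(u_n^+)-\Gamma_n(u_n^-)\}+\frac12\{\mathbb C_n(u_n^+)-\mathbb C_n(u_n^-)\}\to C^{[j]}(u).
$$
Hence $\mathbb C_n^{(k)}\Rightarrow\mathbb C^{(k)}$, the copy of $\mathbb C$ built from $\alpha^{(k)}$. Since $V$ is stable under powers, it follows, using the mean value theorem for the second relation, that
$$
\mathbb D_{r,n}^{(k)}\Rightarrow L_r\mathbb C^{(k)},\qquad
\mathbb D_{r,n}-\sqrt n(P_r\Gamma_n-\Gamma_n)\Rightarrow L_r\mathbb C .
$$
Dominated convergence and the triangle inequality prove (i).

The measures $C_n$ converge weakly to $C$. If $C$ is carried by $V$, the extended continuous mapping theorem shows that $f_n\Rightarrow f$ implies $\int f_n^2\mathrm dC_n\to\int f^2\mathrm dC$. This proves (ii). ∎

**Proof of Proposition 2.** Fix an exponent $r$ and write $\Phi_t(a)=\Phi_{r,t}(C,a)$. Since $C$ is 1-Lipschitz and $C(v)^{r-1}v_j/u_j\le1$,
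$$
\Phi_t(0)=0,\qquad \|\Phi_t(a)-\Phi_t(a')\|_\infty\le K\|a-a'\|_\infty\qquad(t\ge0). \tag{6}
$$
Similarly, $C_n(v)\le2v_j$ gives, for any copula $C$,
$$
\|\Phi_{r,\varepsilon_n}(C_n,\alpha_n^{(k)})\|_\infty\le K\{\|\alpha_n^{(k)}\|_\infty+\|C_n-C\|_\infty/\varepsilon_n\}=O_P(1). \tag{7}
$$

Fix $\lambda\in(0,1/2)$. The remainders below are uniform over the indices $i$ such that $U_i\in[\lambda,1-\lambda]^d$. We have $C_n(\hat U_i)=G_n(U_i)$ and $\hat U_{ij}=U_{ij}+n^{-1/2}\alpha_{nj}(U_{ij})+O(1/n)$. By (4) and the asymptotic equicontinuity of $\alpha_n$,
$$
\phi_n(\hat U_i^{1/r})=U_i^{1/r}+n^{-1/2}h_r(\alpha_n,U_i)+o_P(n^{-1/2}).
$$
Consequently,
$$
C_n(\hat U_i^{1/r})=C\{U_i^{1/r}+n^{-1/2}h_r(\alpha_n,U_i)\}+n^{-1/2}\alpha_n(U_i^{1/r})+o_P(n^{-1/2}).
$$
Raising this to the power $r$ and using $C(U_i^{1/r})^r=C(U_i)$, we obtain
$$
\mathbb D_{r,n}(\hat U_i)=\Phi_{n^{-1/2}}(\alpha_n)(U_i)+o_P(1).
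$$
In the difference quotient defining the replicates, replacing $C_n$ by $C$ and the base point $\hat U_i^{1/r}$ by $U_i^{1/r}$ costs $O_P(n^{-1/2}/\varepsilon_n)$. Asymptotic equicontinuity of $\beta_n^{(k)}$ then gives
$$
\Phi_{r,\varepsilon_n}(C_n,\alpha_n^{(k)})(\hat U_i)=\Phi_{\varepsilon_n}(\beta_n^{(k)})(U_i)+o_P(1).
$$
The remaining indices form a proportion at most $2d\lambda+o_P(1)$, and their terms are uniformly $O_P(1)$ by (5)–(7). As $\lambda$ is arbitrary, both approximations hold in mean square over $i=1,\dots,n$.

For fixed continuous $a$ and $t_n\downarrow0$, bounded convergence and Chebyshev's inequality give
$$
\frac1n\sum_i\Phi_{t_n}(a)(U_i)^2\to\int\Phi_0(a)^2\,\mathrm dC
$$
in probability. By (6), the convergence is uniform over compact sets of continuous functions. By (6) and the asymptotic tightness in (3), we may therefore substitute $\alpha_n$ or $\beta_n^{(k)}$ for $a$ on both sides, with error $o_P(1)$. Summing over the exponents and applying the continuous mapping theorem to (3) completes the proof. ∎

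## Appendix B. Proof of Proposition 3

**Lemma 2.** *Suppose that $C\in\mathcal{EV}\setminus\{M\}$, or that $C$ is smooth with a positive density on $(0,1)^d$. Then $S$ has a continuous distribution. So has $T$ if $C$ is carried by $V$, and so has $\tilde T$ if $C\in\mathcal{EV}\setminus\{M\}$.*

**Proof.** Let $r=r_1$ and $U\sim C$. We first find a bounded function $f$ such that the continuous function $a(u)=\mathrm Ef(U)\mathbf 1(U\le u)$ has two properties: all its margins vanish, and $L_ra(w)\ne0$ for some $w\in(0,1)^d$ in the support of $C$.

If $C$ has a smooth positive density, take for $a$ a smooth bump supported near a point $w$. Then $f$ is the mixed derivative of $a$ divided by that density.

Let now $C\in\mathcal{EV}\setminus\{M\}$. By the representation of de Haan (1984), $-1/\log U$ is distributed as $\max_iW^{(i)}/t_i$. Here the $W^{(i)}$ are independent copies of $W$, and the $t_i$ form an independent unit Poisson process on $(0,\infty)$. The support of this vector is the closure of the set of finite maxima of positive multiples of points in the support of $W$. Thus the support of $C$ in $(0,1)^d$ is stable under powers and maxima.

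As $C\ne M$, there are $i,j$ such that both $U_i<U_j$ and $U_i>U_j$ have positive probability. Choose a support point of each kind and raise one of them to a suitable power. This gives support points $w',w''$ that are not ordered and that differ in every coordinate. Put $w=w'\vee w''$.

Write $U=U'\vee U''$, where $U'$ and $U''$ are independent with distribution function $C^{1/2}$. They have the same support as $U$. Take small closed cubes $O',O''$ centred at $w',w''$, lying below $w^{1/r}$ and having disjoint projections on every axis. Stability under powers shows that $\Pr(U'\le w\mid U'\in O')\in(0,1)$. Define
$$
g'=\mathbf 1(U'\in O')\{\mathbf 1(U'\le w)-\Pr(U'\le w\mid U'\in O')\},\qquad a'(u)=\mathrm Eg'\mathbf 1(U'\le u),
$$
and define $g'',a''$ likewise. With $f(U)=\mathrm E(g'g''\mid U)$, we get $a=a'a''$. The $k$th margins of $a'$ and $a''$ vanish outside the projections of $O'$ and $O''$, so all margins of $a$ vanish. Also $a(w)>0$ and $a(w^{1/r})=0$, so $L_ra(w)\neq0$.

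In both cases, index the Brownian bridge by $f$ as well, and let $\Xi=\alpha(f)/\mathrm Ef(U)^2$. This is a nondegenerate normal variable, independent of $\alpha-\Xi a$. Because the margins of $a$ vanish, adding $ta$ to $\alpha$ adds $tL_{r_i}a$ to both $L_{r_i}\mathbb C$ and $\Phi_{r_i,0}(C,\alpha)$. Given $\alpha-\Xi a$, each of $S,T,\tilde T$ is thus a quadratic polynomial in $\Xi$. Its leading coefficient is at least $\|L_ra\|^2$ or $\int(L_ra)^2\mathrm dC$, and both are positive. Hence there are no atoms. ∎

**Proof of Proposition 3.** Among $N+1$ i.i.d. continuous variables, the rank of the first is uniform. Proposition 2 and Lemma 2 therefore give the second claim. Lemmas 1 and 2 and Proposition 1(i) give the first claim along every sequence in $\mathcal{EV}$ with a limit other than $M$. Uniformity follows because the set of copulas is compact. ∎

## Appendix C. Proof of Proposition 5(i)

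Let $\delta\in(0,1]$ be any number with $\delta\ge\delta(C)$, and put $r=r_1$. We have $P_sP_t=P_{st}$. A change of variables shows that, for functions with values in $[0,1]$,
$$
\|P_sf-P_sg\|\le s^{1+d/2}\|f-g\|\qquad(s\ge1). \tag{8}
$$

**Lemma 3.** *Under Condition ($\mathcal R_\mu$), $\|P_sC-C\|\le K\delta^{1/\mu}$ for all $s\in[1,r]$.*

**Proof.** Put $f_t=P_{r^t}C$. The map $t\mapsto f_t$ is Lipschitz on $[0,1]$ for the supremum norm, with a constant not depending on $C$. By (8), both $\|f_{t+1}-f_t\|$ and $\|f_{t+\theta}-f_t\|$ are at most $K\delta$ for $0\le t\le1+\theta$. Hence, if $t_k$ is the fractional part of $k\theta$, then $\|f_{t_k}-C\|\le Kk\delta$.

Let $H=\lceil\delta^{-(\mu-1)/\mu}\rceil$. Dirichlet's theorem gives coprime integers $q,q'$ with $1\le q\le H$ and $|q\theta-q'|\le1/H$. Condition ($\mathcal R_\mu$) implies $1/q\le KH^{-1/(\mu-1)}\le K\delta^{1/\mu}$. Every $t\in[0,1]$ is within $2/q$ of one of $t_0,\dots,t_{q-1},1$. Thus $\|f_t-C\|\le K(H\delta+1/q)\le K\delta^{1/\mu}$. ∎

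We work in the coordinates $x=-\log u$. Put $F(x)=C(e^{-x})$, $P_sF(x)=F(x/s)^s$ and $\Delta=P_rF-F$. The function $\Delta$ vanishes on the coordinate axes. Fix $b>0$ such that
$$
r^{1+d/2}e^{-(r-1)b/(2r)}\le1/2 . \tag{9}
$$
Let $\|\cdot\|_b$ be the norm of $L^2([0,b]^d,\mathrm dx)$. It is at most $K\|\cdot\|$, and (8) holds for it too.

Let $m$ be the least positive integer such that $\tau=r^{-m}\le\delta^{2/(d+4)}$. Then
$$
\delta\le K\tau^{2+d/2}. \tag{10}
$$
We shall construct $D\in\mathcal{EV}$ with $\|D-C\|\le K\eta$, where $\eta=\tau+\delta^{1/\mu}$.

**Step 1: a telescoping identity.** Let $Y=-\log U$ with $U\sim C$, and let $A_x=\{y:y_j<x_j\text{ for some }j\}$. The function $Q(x)=1-F(x)=\Pr(Y\in A_x)$ is nondecreasing and 1-Lipschitz, with $Q(0)=0$. Put
$$
B(x,z)=\Pr(Y\in A_x\cap A_z)=Q(x)+Q(z)-Q(x\vee z),\qquad J(x,z)=rB(x/r,z/r)-B(x,z).
$$
Both terms of $J$ lie in $[0,|z|]$, so $|J(x,z)|\le|z|$.

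The function $\psi(t)=(1-t)^r-1+rt$ satisfies $\psi(0)=0$ and $0\le\psi'(t)\le Kt$ on $[0,1]$. Since $rQ(x/r)-Q(x)=\psi\{Q(x/r)\}-\Delta(x)$, we have
$$
J(x,z)+I(x,z)=\psi\{Q(z/r)\}-\Delta(x)-\Delta(z)+\Delta(x\vee z), \tag{11}
$$
where $I(x,z)=\psi[Q\{(x\vee z)/r\}]-\psi\{Q(x/r)\}$ satisfies
$$
0\le I(x,z)\le K|z|(|x|+|z|)\mathbf 1(z\not\le x). \tag{12}
$$

For $z\in(0,\infty)^d$, let $\Lambda_z$ be the law of $Y$ restricted to the shell $A_z\setminus A_{z/r}$, and define
$$
\ell_z(x)=\sum_{k\in\mathbb Z}r^{-k}\Lambda_z(A_{r^kx}).
$$
Clearly $\ell_z(rx)=r\ell_z(x)$. Moreover,
$$
\Lambda_z(A_x)=B(x,z)-B(x,z/r)=B(x,z)-r^{-1}\{B(rx,z)+J(rx,z)\}.
$$
If $x\le z$, the terms with $k<0$ vanish and $B(x,z)=Q(x)$. For such $x$ and $l\ge1$,
$$
\sum_{k=0}^{l-1}r^{-k}\Lambda_z(A_{r^kx})=Q(x)-r^{-l}B(r^lx,z)-\sum_{k=1}^lr^{-k}J(r^kx,z). \tag{13}
$$
Letting $l\to\infty$ gives
$$
\ell_z(x)=Q(x)-\sum_{k\ge1}r^{-k}J(r^kx,z)\qquad(0\le x\le z). \tag{14}
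$$

**Step 2: evaluation at random points.** Let $\zeta$ be uniform on $[b\tau,2b\tau]^d$. Let $\xi$ be independent of $\zeta$ and of one of two types:

- (a) $\xi$ is uniform on $[0,b\tau]^d$;
- (b) $\xi=b\tau e_j/\sigma$ for some $j$, with $\sigma$ uniform on $[1,r]$.

In both cases $\xi\le\zeta$. Write $J_k=J(r^k\xi,\zeta)$ and $I_k=I(r^k\xi,\zeta)$.

Let $1\le k\le m$. The vectors $\zeta$ and $r^k\xi\vee\zeta$ lie in $[0,2b]^d$. Each has independent coordinates with densities at most $K/\tau$. The same is true of $r^k\xi$ in case (a), whereas $\Delta(r^k\xi)=0$ in case (b). Each $\Delta$-term in (11) therefore has second moment at most $K\tau^{-d}\delta^2$. By (10)–(12),
$$
\mathrm E(J_k+I_k)^2\le K\tau^4,\qquad 0\le I_k\le Kr^k\tau^2 .
$$
In case (a), $\Pr(\zeta\not\le r^k\xi)\le2dr^{-k}$, so that also $\mathrm EI_k^2\le Kr^k\tau^4$.

For the remaining indices, $\sum_{k>m}r^{-k}|J_k|\le Kr^{-m}\tau=K\tau^2$. We conclude that, in case (a),
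$$
\mathrm E\Big(\sum_{k\ge1}r^{-k}J_k\Big)^2\le K\tau^4 . \tag{15}
$$
In case (b), using $I_k\ge0$ for the first bound,
$$
\sum_{k\ge1}r^{-k}\mathrm EJ_k\le K\tau^2,\qquad \sum_{k=1}^lr^{-k}\mathrm E|J_k|\le Kl\tau^2\quad(l\ge1). \tag{16}
$$

**Step 3: a homogeneous approximation.** Let $\ell^*(x)=\mathrm E\ell_\zeta(x)$. The measure $\Lambda_\zeta$ has mass at most $K\tau$, and $\Lambda_\zeta(A_x)=0$ if $|x|\le b\tau/r$. Hence $0\le\ell^*(x)\le K|x|$. As $\ell^*(\tau x)=\tau\ell^*(x)$, relations (14) and (15) give
$$
\|\ell^*-Q(\tau\,\cdot)/\tau\|_b\le K\tau .
$$
On $[0,b]^d$, the function $P_{1/\tau}F=\{1-Q(\tau\,\cdot)\}^{1/\tau}$ is within $K\tau$ of $\exp\{-Q(\tau\,\cdot)/\tau\}$. By (8) and (10),
$$
\|P_{1/\tau}C-C\|\le\sum_{k=0}^{m-1}r^{k(1+d/2)}\delta\le K\tau .
$$
It follows that
$$
\|e^{-\ell^*}-F\|_b\le K\tau. \tag{17}
$$
Together with (8) and Lemma 3, this gives $\|P_se^{-\ell^*}-e^{-\ell^*}\|_b\le K\eta$ for $s\in[1,r]$. Since $\ell^*\le K$ on the box, we obtain $\|s\ell^*(\cdot/s)-\ell^*\|_b\le K\eta$. Averaging with respect to $\mathrm ds/(s\log r)$ yields
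$$
\|\ell^\circ-\ell^*\|_b\le K\eta,\qquad\text{where}\quad \ell^\circ(x)=\frac1{\log r}\int_1^r\ell^*(x/s)\,\mathrm ds . \tag{18}
$$
The substitution $t=sr^{-k}$ in the $k$th term shows that
$$
\int_1^r\sum_{k\in\mathbb Z}r^{-k}\Lambda_z(A_{r^kx/s})\,\mathrm ds=\int_0^\infty\Lambda_z(A_{x/t})\,\mathrm dt=\int\max_j\frac{x_j}{y_j}\,\Lambda_z(\mathrm dy). \tag{19}
$$
Taking $Y$ independent of $\zeta$, we thus have
$$
\ell^\circ(x)=\mathrm E\max_jx_jW_j,\qquad W_j=\frac{\mathbf 1(Y\in A_\zeta\setminus A_{\zeta/r})}{Y_j\log r}.
$$
On the event $W\ne0$, all coordinates of $Y$ are at least $b\tau/r$ and at least one is below $2b\tau$. In particular $W$ is bounded. Its means, however, need not equal one.

**Step 4: correcting the means.** Take $\xi$ of type (b) and put $c_r=(r-1)/\log r$. Then
$$
b\tau\,\mathrm EW_j=\ell^\circ(b\tau e_j)=c_r\mathrm E\ell_\zeta(\xi),\qquad c_r\mathrm E\xi_j=b\tau,\qquad \xi_j-K\tau^2\le Q(\xi)\le\xi_j .
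$$
By (14) and (16),
$$
\mathrm EW_j\ge1-K\tau . \tag{20}
$$

In the other direction, we bound truncated means. Monotonicity of $B$ gives
$$
\Lambda_z(A_x)\le B(x,z)-B(x/r,z/r)=\{(r-1)B(x,z)-J(x,z)\}/r .
$$
Apply this at $(r^l\xi,\zeta)$, multiply by $\sum_{k\ge l}r^{-k}$ and add (13). The terms in $B$ cancel, leaving
$$
\sum_{k\ge0}r^{-k}\Lambda_\zeta(A_{r^{\min(k,l)}\xi})\le\xi_j+K\sum_{k=1}^lr^{-k}|J_k| .
$$
Now use (19) with $\Lambda_z$ restricted to $\{y_j<r^{l-1}b\tau\}$, a subset of $A_{r^l\xi}$. With (16), this gives
$$
\mathrm E\{W_j\mathbf 1(Y_j<r^{l-1}b\tau)\}\le1+Kl\tau\qquad(l\ge1). \tag{21}
$$

Let $\mathcal J=\{j:\mathrm EW_j>1\}$. For $j\in\mathcal J$, replace $W_j$ by $W_j\mathbf 1(Y_j<t_j)$, with $t_j$ chosen so that the mean becomes one. This is possible because $Y_j$ has a continuous law.

Fix $x\in[0,b]^d$. The truncations lower $\max_ix_iW_i$ only if a maximizing coordinate $j$ is set to zero. The loss is then at most $bW_j$. In addition, $b/Y_j\ge x_j/Y_j\ge\min_ix_i/(2b\tau)$, because some coordinate of $Y$ is below $2b\tau$. So $\ell^\circ(x)$ decreases by at most
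$$
b\sum_{j\in\mathcal J}\mathrm E\big\{W_j\mathbf 1(Y_j\ge t_j)\,\mathbf 1(\min_ix_i\le2b^2\tau/Y_j)\big\}.
$$
By Minkowski's inequality, the $\|\cdot\|_b$-norm of this function is at most
$$
K\sum_{j\in\mathcal J}\mathrm E\{W_j\mathbf 1(Y_j\ge t_j)(\tau/Y_j)^{1/2}\}.
$$
Split each expectation according to the events $r^{l-2}b\tau\le Y_j<r^{l-1}b\tau$, $l\ge1$. By (21) and the choice of $t_j$,
$$
\mathrm E\{W_j\mathbf 1(t_j\le Y_j<r^{l-1}b\tau)\}\le Kl\tau .
$$
The norm is therefore at most $K\tau\sum_llr^{-l/2}\le K\tau$.

For $j\notin\mathcal J$, replace $W_j$ by $W_j+1-\mathrm EW_j$. By (20), this changes the expected maximum by at most $K\tau$ on the box. The modified vector has unit means. Through (1) it defines a function $\ell$ and a copula $D\in\mathcal{EV}$, and $\|\ell-\ell^\circ\|_b\le K\tau$. Combining this with (17) and (18), we get $\|e^{-\ell}-F\|_b\le K\eta$.

**Step 5: from the box to the orthant.** Let $H=|e^{-\ell}-F|$, so that $\|D-C\|^2=\int H(x)^2e^{-|x|}\mathrm dx$. As $P_rD=D$, we have $H(x)\le|\Delta(x)|+rH(x/r)$. Furthermore,
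$$
\int_{|x|>b}r^2H(x/r)^2e^{-|x|}\,\mathrm dx\le r^{2+d}e^{-(r-1)b/r}\|D-C\|^2\le\tfrac14\|D-C\|^2
$$
by (9). Thus $\|D-C\|\le\|H\|_b+\delta+\|D-C\|/2$, whence $\|D-C\|\le K\eta$. This proves (2). ∎

## Appendix D. Proof of Proposition 5(ii) and (iii)

Write $\partial=\partial_1\cdots\partial_d$. For a smooth function $L$ on $(0,\infty)^d$,
$$
(-1)^d\partial e^{-L}=e^{-L}\,\Sigma(L),\qquad \Sigma(L)=\sum_\pi\prod_{B\in\pi}(-1)^{|B|-1}\partial_BL ,
$$
where $\pi$ runs through the partitions of $\{1,\dots,d\}$. Consider the functions
$$
\ell_0(x)=(x_1^2+\dots+x_{d-1}^2)^{1/2}+x_d,\qquad \ell_1(x)=(x_1^2+\dots+x_d^2)^{1/2},
$$
both of the form (1). All terms of $\Sigma(\ell_0)$ and $\Sigma(\ell_1)$ are nonnegative. The term of a partition with $k$ blocks is homogeneous of degree $k-d$. Keep the partition into singletons, together with $\{\{1,\dots,d-1\},\{d\}\}$ for $\ell_0$ and the one-block partition for $\ell_1$. On the cone $\mathcal K=\{\max_jx_j\le2\min_jx_j\}$, this gives
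$$
\Sigma(\ell_0)\ge(1+|x|^{2-d})/K,\qquad \Sigma(\ell_1)\ge(1+|x|^{1-d})/K. \tag{22}
$$

Let $g$ be smooth on $(0,\infty)^d$ and zero outside $\mathcal K$. Suppose that $|\partial_Bg|\le\epsilon|x|^{1-|B|}$ for all $B\subset\{1,\dots,d\}$, including $B=\emptyset$, where $\epsilon\le1$. Then
$$
|\Sigma(\ell_i+g)-\Sigma(\ell_i)|\le K\epsilon(1+|x|^{1-d}). \tag{23}
$$
For small $\epsilon$, the function $\exp\{-(\ell_i+g)(-\log u)\}$ extends continuously to $[0,1]^d$, with the same boundary values as for $g=0$. It is therefore a copula as soon as $\Sigma(\ell_i+g)>0$.

Fix a smooth function $h\not\equiv0$ on $(0,\infty)^d$ that is homogeneous of degree one and zero outside $\mathcal K$.

**Proof of (ii).** Let $\chi$ be smooth, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. Put
$$
L^\kappa(x)=\ell_0(x)+c\kappa h(x)\chi(|x|/\kappa),\qquad C_\kappa(u)=\exp\{-L^\kappa(-\log u)\}.
$$
Then (23) applies with $\epsilon=Kc\kappa$. The perturbation is supported in $\{|x|\ge\kappa\}$, where $\kappa|x|^{1-d}\le|x|^{2-d}$. By (22), if $c>0$ is small and fixed, every $C_\kappa$ with $0<\kappa\le1$ is a copula with a smooth positive density.

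The difference $r_iL^\kappa(x/r_i)-L^\kappa(x)$ vanishes for $|x|\ge2r_i\kappa$, and its absolute value is at most $K\kappa^2$ elsewhere. Hence $\delta(C_\kappa)\le K\kappa^{2+d/2}$.

It remains to bound $\rho(C_\kappa)$ from below. We have $\partial h\not\equiv0$, since $h$ is nonzero and extends continuously by zero to the boundary of the orthant. Using homogeneity, and changing the sign of $h$ if needed, choose a smooth $\vartheta\ge0$ with compact support in $(0,\infty)^d\cap\{|x|>2\}$ such that $\int h\,\partial\vartheta>0$. Clearly $\int\ell_0\,\partial\vartheta=0$.

Any $\ell$ as in (1) can be written as $\ell(x)=\int_0^\infty\{1-\Pr(x\le t/W)\}\mathrm dt$. Setting $\vartheta=0$ at points with an infinite coordinate, we get
$$
\int\ell\,\partial\vartheta=-\int_0^\infty\mathrm E\vartheta(t/W)\,\mathrm dt\le0 .
$$
Thus $\int(L^\kappa-\ell)\,\partial\vartheta\ge c\kappa\int h\,\partial\vartheta$. On the support of $\vartheta$, the functions $L^\kappa$ and $\ell$ are uniformly bounded. The Cauchy–Schwarz inequality gives $\rho(C_\kappa)\ge\kappa/K$. ∎

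**Proof of (iii).** Fix $\omega_0>0$. For $\omega\ge\omega_0$, define $C^\omega$ by
$$
-\log C^\omega(e^{-x})=\ell_1(x)+c\,\omega^{-1}h(x)\cos(\omega\log x_1). \tag{24}
$$
Each $\partial_B$ differentiates at most once in $x_1$, so (23) applies with $\epsilon=Kc$. For small $c$, every $C^\omega$ is a copula with a smooth positive density.

For $s=e^{\pi/\omega}$, the operator $P_s$ changes the sign of the perturbation. On a fixed closed ball where $h\neq0$, the integral of $h^2\cos^2(\omega\log x_1)$ is bounded away from zero, uniformly in $\omega\ge\omega_0$. By (8),
$$
1/(K\omega)\le\|P_sC^\omega-C^\omega\|\le(s^{1+d/2}+1)\rho(C^\omega).
$$
Take $\omega_0=2\pi/\log r_1$ and $\omega=q\omega_0$. Then $P_{r_1}C^\omega=C^\omega$, while $P_{r_2}$ shifts the phase by $2\pi q\theta$. Hence $\delta(C^\omega)\le K\langle q\theta\rangle/q$. ∎

## Appendix E. Proofs of Propositions 4 and 6

Given the data, $\mathbb C_n^{(k)}(u)$ has the form $n^{-1/2}\sum_iZ_i^{(k)}(g_i-\bar g)$ with $|g_i|\le1+5d$. Hence $\mathrm ES_n^{(k)}\le K$ for every copula. Also $S_n^{1/2}\ge\sqrt n\,\delta(C)-K\|\mathbb C_n\|_\infty$. If $H_0$ is not rejected, some replicate is at least $S_n$, so that
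$$
\sqrt n\,\delta(C)\le K\|\mathbb C_n\|_\infty+\sum_k(S_n^{(k)})^{1/2}.
$$
By (5) and Markov's inequality, the test based on $S_n$ satisfies
$$
\Pr(H_0\text{ is not rejected})\le K/\{\sqrt n\,\delta(C)\}. \tag{25}
$$

**Proof of Proposition 4.** (i) The set $\{\log s:P_sC=C\}$ is a closed subgroup of $\mathbb R$. If it contains two numbers with irrational ratio, it is the whole line. So if some ratio is irrational, $C\notin\mathcal{EV}$ implies $\delta(C)>0$, and (25) gives consistency.

If all ratios are rational, the $r_i$ are integer powers of some $r>1$. The copula (24) with $\omega=\omega_0=2\pi/\log r$ then has $\delta=0$ and is not in $\mathcal{EV}$. By Proposition 1(i) and Lemma 2, the power at this copula tends to $\gamma$.

(ii) Both kinds of replicates are $O_P(1)$ by (3) and (7). On the other hand, $T_n/n\to\sum_i\int(P_{r_i}C-C)^2\mathrm dC$ in probability. It is enough to show, for $r=r_1,r_2$, that $\int(P_rC-C)^2\mathrm dC=0$ implies $P_rC=C$. For full support this follows from continuity.

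Let $C$ have density $c$ and let $r$ be an integer. We argue as for Hoeffding's measure of dependence (see Yanagimoto, 1970). As the copula of the maximum of $r$ independent absolutely continuous vectors, $P_rC$ has a density $\tilde c$. Moreover $P_rC=C$ almost everywhere on $E=\{c>0\}$.

Let $u$ be a density point of $E$ and a Lebesgue point of $\tilde c-c$. Draw the lower and upper corners of a box independently and uniformly from $u+[-2t,-t]^d$ and $u+[t,2t]^d$. As $t\downarrow0$, the probability that $P_rC=C$ at all $2^d$ vertices tends to one. The integral of $\tilde c-c$ over such a box is zero, so $\tilde c(u)=c(u)$. Thus $\tilde c=c$ almost everywhere on $E$. Then $\int_E\tilde c=1$, so $\tilde c=c$ almost everywhere. ∎

**Proof of Proposition 6.** Since $\delta(C)\le1$, inequality (2) gives $\delta(C)\ge\rho(C)^\nu/K$. Part (i) follows from (25).

For (ii), we may increase $t_n$ so that $t_n\ge n^{-1/3}$. For large $n$, take $\Gamma_n=C_{\kappa_n}$ from Appendix D with $\kappa_n=Kt_n$, so that $\rho(\Gamma_n)\ge t_n$. These copulas converge uniformly to the extreme-value copula given by $\ell_0$, which is not $M$. Their gradients converge locally uniformly on $V=(0,1)^d$, so Condition ($\mathcal D$) holds. If $t_n=o(n^{-1/(d+4)})$, then $\sqrt n\,\delta(\Gamma_n)\to0$. Proposition 1(i) and Lemma 2 give the claim for $S_n$.

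For $T_n$, recall that $|P_{r_i}\Gamma_n-\Gamma_n|\le K\kappa_n^2$, and that this difference vanishes unless $u_1,u_d\ge1-K\kappa_n$. Under $\Gamma_n$, the first and last coordinates have a joint density that is bounded near $(1,1)$, uniformly in $n$. Indeed, they are independent if $d\ge3$. If $d=2$, the bound follows from (23), the perturbation being supported in $\{|x|\ge\kappa_n\}$. Since $\max_i|\hat U_i-U_i|=O_P(n^{-1/2})=o_P(\kappa_n)$, the measure $C_n$ gives mass $O_P(\kappa_n^2)$ to this corner. Hence
$$
n\int(P_{r_i}\Gamma_n-\Gamma_n)^2\,\mathrm dC_n=O_P(n\kappa_n^6),
$$
which tends to zero in probability if $t_n=o(n^{-1/6})$. Proposition 1(ii) and Lemma 2 complete the proof. ∎
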